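\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Ram}{Ram}
\numberwithin{equation}{section}

\title{A Necessary and Sufficient Condition for Streaming Subset Selection with Applications to Weakly Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the best approximation ratio for selecting $m$ out of $n$ streamed elements, for \emph{every} class of set functions that is closed under restriction, scaling and limits and obeys a mild growth bound. The answer is a quantity that we call the disguise ratio of the class. One deterministic algorithm, which uses no property of the class, comes arbitrarily close to it while storing a number of elements independent of $n$. Any randomized one-pass algorithm that does better stores $\Omega(n)$ elements. With $p$ passes the memory jumps from $O(1)$ to $\Omega(n^{1/(2^p-1)})$, and this exponent is exact. As a consequence we obtain a necessary and sufficient condition for a class of weakly submodular functions to have a constant factor streaming algorithm, a question left open by Gurumoorthy and Dhurandhar \cite{GD}. The memory of the general algorithm is of Ramsey type in $m$. For classes defined by finitely many linear inequalities the optimal ratio is computed by linear programming, and the dual solution yields a far smaller one-pass local search algorithm.
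\end{abstract}

\section{Introduction}
Choosing a few prototypes or features from a large collection amounts to maximizing a set function $f$ over sets of at most $m$ elements. When the collection is read as a stream, most elements must be discarded before their worth is known. What this costs depends delicately on the class to which $f$ belongs. For monotone submodular functions the best one-pass ratio is $1/2$ \cite{sieve,FNSZ}. For weakly submodular functions no constant ratio is possible \cite{streak}. Gurumoorthy and Dhurandhar \cite{GD} showed that a constant ratio returns when the submodularity ratio is also bounded from above, as it is for restricted strongly concave and restricted smooth objectives. They asked how the gap between sufficient and necessary conditions could be closed. The effect of several passes was raised in \cite{streak}.

This paper gives one answer for all classes with a few natural closure properties, and for any fixed number of passes. Neither monotonicity nor any form of submodularity is assumed. The answer rests on a single kind of obstruction, which we call a \emph{disguise}. In a disguise, some elements of a good solution are each hidden among many decoys. A hidden element agrees with its decoys on every query involving only what an algorithm could have collected by then. The \emph{disguise ratio} $\rho$ of a class is the smallest fraction of the solution's value that remains attainable without the hidden elements.

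Disguises clearly obstruct streaming algorithms. Our main result, Theorem~\ref{thm:main}, says that \emph{nothing else does}. Our first algorithm, ProtoTwin, attains $\rho-\epsilon$ with memory independent of the stream length $n$, whereas $\rho+\epsilon$ in one pass requires memory $\Omega(\epsilon n/m^2)$. Thus memory $n^{0.99}$ gives no better ratio than constant memory, and neither randomization nor tailoring the algorithm to the class improves the ratio. For $p$ passes the same holds up to memory of order $n^{1/(2^p-1)}$, and we show that this exponent cannot be raised.

We then apply the criterion to weakly submodular functions. It gives the one-pass ratio up to absolute constants for every submodularity ratio $\gamma<1$. It also shows that the guarantee of \cite{GD} is within a factor $4$ of optimal once the upper bound on the submodularity ratio is at least $2$.

ProtoTwin settles what is possible and is not meant to be practical, since its memory is an iterated Ramsey number. Our second algorithm, ProtoSwap, avoids Ramsey's theorem for classes given by linear inequalities. It is a local search whose potentials come from the dual of a linear program for $\rho$.

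\section{Preliminaries}
Write $[n]=\{1,\dots,n\}$, $T+x=T\cup\{x\}$ and $f(S\mid L)=f(L\cup S)-f(L)$. An \emph{instance} is a function $f:2^X\to[0,\infty)$ on a finite set $X$ with $f(\emptyset)=0$. For a budget $m$ put
\[
\opt(f,Y)=\max\{f(S):S\subseteq Y,\ |S|\le m\},\qquad \opt(f)=\opt(f,X).
\]

\begin{definition}[Submodularity Ratio \cite{DK}]
The class $\W_\gamma$ consists of the monotone instances with $\sum_{i\in S}f(i\mid L)\ge\gamma f(S\mid L)$ for all disjoint $L,S$. The subclass $\W_{\gamma,R}$ also requires $\sum_{i\in S}f(i\mid L)\le R f(S\mid L)$.
\end{definition}

\begin{definition}[Admissible Class]
A class $\F$ of instances, not all zero, is \emph{admissible} for $m$ if
\begin{itemize}
\item[(A1)] it is closed under renaming elements and restricting to subsets of the ground set;
\item[(A2)] it is closed under positive scaling and under pointwise limits on a fixed ground set;
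\item[(A3)] for some nondecreasing function $b\ge1$ we have $f(T)\le b(|T|)\opt(f,T)$ for all $f\in\F$ and all $T$.
\end{itemize}
\end{definition}

Classes defined by non-strict homogeneous inequalities over all tuples of elements satisfy (A1) and (A2). Every subclass of $\W_\gamma$ satisfies (A3) for all $m$, with $b(k)=\max\{1,k/\gamma\}$. So $\W_\gamma$, $\W_{\gamma,R}$, and the submodular and subadditive functions are admissible. Since monotonicity is not required, a limit $q\ge m$ on the size of queries is modeled by setting $f=0$ on larger sets. For $q=m$ condition (A3) is automatic.

\begin{definition}[Disguise Ratio]\label{def:dis}
A $p$-pass \emph{disguise} has \emph{targets} $O=\{o_1,\dots,o_h\}$ with $1\le h\le m$, and \emph{slots} $k\in[ph]$. Slot $k=(t-1)h+j$ stands for the arrival of $o(k):=o_j$ in pass $t$. Each slot is either \emph{open}, with $D_k=\{o(k)\}$, or \emph{masked}, with $D_k$ a countably infinite set of \emph{decoys}. The decoy sets are disjoint from each other and from $O$. Once a slot is open, all later slots of the same target are open. Put $P_k=D_1\cup\dots\cup D_k$. The disguise is a function $F$ on the finite subsets of $O\cup P_{ph}$ such that
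\begin{itemize}
\item[(D1)] every finite restriction of $F$ belongs to $\F$, and $F(O)=1$;
\item[(D2)] $F(T)$ depends only on $T\cap O$ and the numbers $|T\cap D_k|$;
\item[(D3)] $F(T+o(k))=F(T+d)$ for every masked $k$, finite $T\subseteq P_k$ and $d\in D_k\setminus T$.
\end{itemize}
Its value, and the \emph{disguise ratio} of $\F$, are
\[
\val(F)=\max\{F(S):S\subseteq P_{ph},\ |S|\le m\},\qquad \rho_p(\F,m)=\inf_F\val(F).
\]
\end{definition}

Taking an optimal set of any nonzero instance, with all slots open, shows that $\rho_p\le1$.

We use the product form of Ramsey's theorem \cite{GRS}. For all $a,c,k$ there is a number $\Ram(a,c,k)$ with the following property. Let $Y_1,\dots,Y_k$ be disjoint sets of at least that size, and color the subsets of their union with $c$ colors. Then there are $a$-element sets $Y_i'\subseteq Y_i$ such that the color of $T\subseteq\bigcup_iY_i'$ depends only on the numbers $|T\cap Y'_i|$.

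\section{Problem Statement}
We use the value oracle model of \cite{streak}. The $n$ elements of an unknown $f\in\F$ are presented $p$ times in the same worst case order. An algorithm with \emph{memory} $s$ holds at most $s$ elements between arrivals. At each arrival it may evaluate $f$ on any subsets of the held elements and the new one, and it then decides what to keep. Elements are identified only by their positions in the stream. The algorithm may know $n$, and its computation and its record of past answers are unrestricted.

At the end it outputs a set $S$ of at most $m$ held elements. It has \emph{ratio} $\alpha\in[0,1]$ on $\F$ if $\mathbb{E}f(S)\ge\alpha\opt(f)$ for every $f\in\F$ and every order. As in \cite{GD}, the budget $m$ does not grow with $n$. Our goal is to find the best ratio attainable with memory small compared to $n$.

\section{Related Work}
The submodularity ratio is due to Das and Kempe \cite{DK} and was linked to restricted strong concavity in \cite{EKDN}. Streaming guarantees have been obtained one class at a time, for instance by thresholding \cite{sieve} or by keeping the best singletons \cite{GD}.

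The lower bounds of Elenberg et al.\ \cite{streak}, Huang et al.\ \cite{HKMY} and Feldman et al.\ \cite{FNSZ} all hide valuable elements among indistinguishable ones. The last of these holds against a stronger oracle than ours. Definition~\ref{def:dis} abstracts these constructions, and the one-pass case of Lemma~\ref{lem:lower} is their idea in general form. Vondr\'ak's symmetry gap \cite{V} plays a similar role offline. The main novelty here is the converse, which turns the absence of a disguise into an algorithm for an arbitrary class.

For submodular functions, algorithms with memory exponential in $m$ and independent of $n$ appear in \cite{HKMY,GKRS}. ProtoSwap combines their branching with local search on an auxiliary potential, in the manner of Filmus and Ward \cite{FW}. Memory nearly linear in $m$ is a different regime. Under a matroid constraint it allows only $0.3178\ldots$ \cite{matroid}, while exponential memory allows $1/2$ \cite{HKMY}. Characterizations covering whole families of problems are known for constraint satisfaction \cite{Rag,CGSV} and property testing \cite{AS}. We know of none for streaming subset selection.

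\section{Methods and Results}
We first describe ProtoTwin and show that it is optimal for every admissible class. We next evaluate the disguise ratio of weakly submodular functions, and then turn to ProtoSwap. Full proofs are given in Appendix~\ref{sec:proofs}.

\subsection{Algorithmic Description for ProtoTwin}
Algorithm~\ref{alg:twin} has one accuracy parameter $N$. It keeps an initial segment $B_0$ of the stream, the best set $S$ found so far, and bins $B_{k,u}$ indexed by a level $k\in[pm]$ and a scale $u$. At scale $u>0$ the \emph{color} of a set is its rounded value
\[
\chi_u(T)=\min\{\lfloor Nf(T)/u\rfloor,\ N^2\}.
\]
Let $Q_k$ be the union of $B_0$ and all current bins of levels below $k$. A \emph{twin set at level $k$} for an element $x\notin Q_k$ is a set $D\subseteq B_{k,u}\setminus(Q_k+x)$ of size $N$ such that
\[
\chi_u(A\cup T)\ \text{ depends only on $A$ and $|T|$,}\qquad\text{for } A\subseteq Q_k,\ T\subseteq D+x.
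\]
Elements of $Q_k$ have no twin set. Each level stores precisely the arrivals for which it has no twin set.

\begin{algorithm}[t]
\caption{ProtoTwin}\label{alg:twin}
\begin{algorithmic}
\STATE \textbf{Input:} budget $m$, number of passes $p$, accuracy $N$
\STATE $S=\emptyset$, $B_0=\emptyset$, all bins empty
\FOR{each arrival $x$ in each of the $p$ passes}
\STATE \textbf{if} $|B_0|<pmN$ \textbf{then} add $x$ to $B_0$
\STATE $S\leftarrow$ a best subset of size at most $m$ of the union of $S$, $B_0$, the bins and $\{x\}$
\IF{$f(S)>0$}
\STATE $u\leftarrow 2^{\lceil\log_2f(S)\rceil}$; empty every bin of scale less than $u/N$
\FOR{$k=1,\dots,pm$}
\STATE \textbf{if} $x$ has no twin set at level $k$ \textbf{then} add $x$ to $B_{k,u}$
\ENDFOR
\ENDIF
\ENDFOR
\RETURN $S$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
Throughout, $\F$ is admissible for $m$.

\begin{lemma}\label{lem:mem}
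The memory of ProtoTwin is bounded by a function of $m$, $p$ and $N$ alone.
\end{lemma}
\begin{proof}[Proof Sketch]
By Ramsey's theorem an oversized bin would contain $N+1$ mutual twins, and the last of them would not have been stored.
\end{proof}

\begin{lemma}\label{lem:cert}
Let $f\in\F$ have $\opt(f)>0$, and let $O=\{o_1,\dots,o_h\}$ be an optimal set listed in stream order. When ProtoTwin ends, its memory contains sets $D_1,\dots,D_{ph}$ arranged as in Definition~\ref{def:dis}, except that the decoy sets are finite, of size at least $N-m$. For every masked $k$, $T\subseteq P_k$ and $d\in D_k\setminus T$ with $b(|T|+1)<N$, they satisfy
\begin{equation}\label{eq:approx}
|f(T+o(k))-f(T+d)|\le\frac{2\,b(|T|+1)}{N}\opt(f).
\end{equation}
\end{lemma}
\begin{proof}[Proof Sketch]
The decoys of slot $k$ are the level $k$ twins of its target. The segment $B_0$ supplies decoys for slots that occur while all observed values are still negligible.
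\end{proof}

\begin{lemma}\label{lem:lower}
Let $n\ge m$ and $\beta=\lfloor(n/m)^{1/(2^p-1)}\rfloor$. If a randomized $p$-pass algorithm with memory $s$ has ratio $\alpha$ on the $n$-element instances of $\F$, then $\alpha\le\rho_p(\F,m)+2pms/\beta$.
\end{lemma}
\begin{proof}[Proof Sketch]
Place each target inside nested random sets of its decoys. The sizes make it unlikely that an element of the next inner set is kept, or that two of them are seen together.
\end{proof}

\begin{theorem}[Optimal ratio for every admissible class]\label{thm:main}
Let $\rho=\rho_p(\F,m)$ and $\epsilon>0$.
\begin{itemize}
\item[(a)] For all sufficiently large $N$, ProtoTwin has ratio at least $\rho-\epsilon$ on $\F$. It is deterministic and its memory does not depend on $n$.
\item[(b)] Every randomized $p$-pass algorithm with ratio $\rho+\epsilon$ on $\F$ has memory at least
\[
\frac{\epsilon}{2pm}\Big\lfloor(n/m)^{1/(2^p-1)}\Big\rfloor .
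\]
\end{itemize}
\end{theorem}
\begin{proof}[Proof Sketch]
If (a) failed, the structures of Lemma~\ref{lem:cert} could be thinned so as to converge to a disguise of value below $\rho$. Part (b) is Lemma~\ref{lem:lower}.
\end{proof}

Applying the theorem for each $m$ answers the question of \cite{GD}.

\begin{corollary}[Necessary and sufficient condition for a constant factor]
Let $\F$ be admissible for every $m$, as is any nonzero subclass of $\W_\gamma$ satisfying (A1) and (A2). The following are equivalent.
\begin{itemize}
\item[(i)] For some $\alpha>0$ and every $m$, a randomized one-pass algorithm with memory $o(n)$ has ratio $\alpha$.
\item[(ii)] For some $\alpha>0$ and every $m$, a deterministic one-pass algorithm with memory independent of $n$ has ratio $\alpha$.
\item[(iii)] $\inf_m\rho_1(\F,m)>0$.
\end{itemize}
The same holds for $p$ passes, with $\rho_p$ in (iii) and $o(n^{1/(2^p-1)})$ in (i).
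\end{corollary}

The exponent in these statements is best possible.

\begin{theorem}[Sharpness of the memory gap]\label{thm:sharp}
For every $p$ there is an admissible class with $m=2$ and $\rho_p\le1/5$ on which a randomized $p$-pass algorithm with memory $O(n^{1/(2^p-1)}\log n)$ has ratio $1/2$.
\end{theorem}
\begin{proof}[Proof Sketch]
In this class two inner decoys can be recognized when queried together. A birthday search finds such a pair unless the nested sets shrink as fast as they do in Lemma~\ref{lem:lower}.
\end{proof}

\subsection{Impossibility Results and the Submodularity Ratio}
The example of \cite{streak} rules out a constant ratio for $\gamma\le1/2$. In our language it is a disguise whose decoys are worthless. A smoothed version applies to every $\gamma<1$ and has the right order of magnitude.

\begin{theorem}[Disguise ratio of weakly submodular functions]\label{thm:weak}
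Let $0<\gamma<1$.
\begin{itemize}
\item[(a)] For $m\ge2$ and $\xi=\min\{1,\frac{\gamma}{(1-\gamma)m}\}$ we have $\xi/34\le\rho_1(\W_\gamma,m)\le3\xi$.
\item[(b)] For $R>1$ we have $\dfrac{\gamma}{R}\le\inf_m\rho_1(\W_{\gamma,R},m)\le\dfrac{2\gamma}{R-1+2\gamma}$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof Sketch]
The upper bounds use a concave function of two counts whose slopes decay geometrically. The lower bounds construct a good set inside an arbitrary disguise.
\end{proof}

So $\W_\gamma$ has a constant one-pass ratio exactly when $1-\gamma=O(1/m)$ and $\gamma=\Omega(1)$. The lower bound in (b) is the guarantee of \cite[Theorem 5.5]{GD}. For $R\ge2$, no one-pass algorithm with sublinear memory improves on it by more than a factor $4$ for all $m$.

\subsection{Choosing Potentials by Linear Programming}
Call an admissible class \emph{linear of order $q\ge m$} if it consists of the instances that vanish on sets larger than $q$ and satisfy a finite list of inequalities
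\[
\sum_{J\subseteq[k]}a_J\,f(\{x_i:i\in J\})\ge0\qquad\text{for all distinct }x_1,\dots,x_k,
\]
each with $k\le q$. Monotonicity, and bounds on the submodularity ratio for $|L\cup S|\le q$, have this form.

By (D2) a disguise is an array $F(A,c)$ indexed by $A\subseteq O$ and a vector $c$ of decoy counts, with $|A|+|c|\le q$. Condition (D1) becomes finitely many linear constraints, (D3) becomes linear equations, and $\val$ is a maximum of coordinates. Hence \emph{$\rho_p(\F,m)$ is the minimum of finitely many explicit linear programs}, one for each pattern of open and masked slots.

Now let $p=1$. Consider $h\ge1$ masked targets followed by a set $V$ of $h'\le m-h$ open ones. Given $f$ and disjoint $q$-element sets $D_1,\dots,D_h$, let $\bar f(A,c)$ be the mean of $f(A\cup T)$, where $T$ consists of independent uniform $c_j$-subsets of the $D_j$. Let $C_j$ be the set of count vectors supported on $[j]$ with $|c|<q$, and let $e_j$ be the $j$th unit vector.

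\begin{lemma}\label{lem:dual}
For each $(h,h')$ there are real numbers $\lambda_{j,c}$ with the following property. For all $f\in\F$, all $O=\{o_1,\dots,o_h\}\cup V$ as above, and all $D_1,\dots,D_h$ disjoint from $O$,
\[
\rho_1(\F,m)f(O)\le\opt\Big(f,V\cup\bigcup_jD_j\Big)+\sum_{j=1}^h\sum_{c\in C_j}\lambda_{j,c}\big(\bar f(\{o_j\},c)-\bar f(\emptyset,c+e_j)\big).
\]
\end{lemma}
\begin{proof}[Proof Sketch]
The $\lambda_{j,c}$ are the dual multipliers of the equations (D3).
\end{proof}

Let $\Lambda\ge1$ bound $\sum_{j,c}|\lambda_{j,c}|$ for all $(h,h')$, and define the potentials
\[
\Phi_j(D_1,\dots,D_j)=\sum_{c\in C_j}\frac{q\,\lambda_{j,c}}{c_j+1}\,\bar f(\emptyset,c+e_j).
\]

\subsection{Algorithmic Description for ProtoSwap}
ProtoSwap is given an estimate $v$ with $v\le\opt(f)\le2v$. If only a range for $\opt(f)$ is known, one copy is run for each candidate power of two. It grows one tree for each pair $(h,h')$. A node is a sequence $(D_1,\dots,D_{j-1})$ with $j\le h$, and the root is the empty sequence. Every node owns $m$ \emph{pools}, initially empty.

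An arrival $x$ is offered to every node that existed before it arrived. Within a node it goes to the first pool that accepts it, if any. A pool with fewer than $q$ elements always accepts. A full pool $D$ accepts, and becomes $D-d+x$, if some $d\in D$ satisfies
\[
\Phi_j(D_1,\dots,D_{j-1},D-d+x)>\Phi_j(D_1,\dots,D_{j-1},D)+\epsilon v/m .
\]
If $j<h$, then each time a pool fills or swaps, its new content $D$ creates the child $(D_1,\dots,D_{j-1},D)$. Every element ever accepted stays in memory. The output is a best stored set of size at most $m$.

\begin{theorem}[Optimal local search for linear classes]\label{thm:swap}
For a linear class of order $q$ and $\epsilon\in(0,1)$, ProtoSwap makes one pass, has ratio at least $\rho_1(\F,m)-\epsilon$, and has memory $(2mq\Lambda b(q)/\epsilon)^{O(m)}$.
\end{theorem}
\begin{proof}[Proof Sketch]
The $j$th inner sum in Lemma~\ref{lem:dual} is the average gain from swapping $o_j$ into $D_j$. It is therefore small when $o_j$ is rejected.
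\end{proof}

\section{Discussion}
For every admissible class and fixed number of passes, the best ratio in small memory is the disguise ratio. Finding it is a question about set functions in which algorithms no longer appear.

The result has three limits. First, it concerns algorithms that access $f$ by evaluating it on stored elements, and it says nothing about sketches of feature vectors. Second, it concerns worst case order. Third, the memory of our algorithms is independent of $n$ but large in $m$, and the required $N$ in Theorem~\ref{thm:main} comes from a compactness argument. Some dependence on the class is unavoidable. For example, the members of $\W_{1/2}$ on at most $n_0$ elements form a class with $\rho_1=1$, yet for large $m$ Lemma~\ref{lem:lower} applied to $\W_{1/2}$ shows that ratio $1/2$ needs memory $\Omega(n_0/m^2)$. It remains open to characterize the ratios attainable with memory polynomial in $m$, or in random order.

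\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:mem}}
The value $f(S)$ never decreases, so each scale $u$ is current during one interval of time. Bins are emptied only at the start of such an interval. At most $1+\log_2N$ scales have nonempty bins at once.

We show by induction that $|Q_k|\le s_k$ at all times, where $s_k$ depends only on $m,p,N$. Take $s_1=pmN$. Given $s_k$, let $r_k=\Ram(N+1,(N^2+1)^{2^{s_k}},1)$. Fix a scale $u$. During its interval $Q_k$ only grows; let $\bar Q$ be its last value there.

Suppose $|B_{k,u}\setminus\bar Q|\ge r_k$. Color each subset $T$ of $B_{k,u}\setminus\bar Q$ by the list $(\chi_u(A\cup T))_{A\subseteq\bar Q}$. Ramsey's theorem gives $N+1$ elements on whose subsets this list depends only on $|T|$. Let $x$ be the last of them to enter the bin. At that moment $Q_k\subseteq\bar Q$, so the other $N$ formed a twin set for $x$, a contradiction.

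Hence $|B_{k,u}|\le s_k+r_k$, and we may take $s_{k+1}=s_k+\lceil1+\log_2N\rceil(s_k+r_k)$. The total memory is at most $s_{pm+1}+m$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}
Put $\omega=\opt(f)$. Let $u_k$ be the scale computed at the arrival that slot $k$ stands for, with $u_k=0$ if $f(S)=0$ then. All scales are below $2\omega$, and $u_1\le u_2\le\cdots$. Call slot $k$ \emph{early} if $u_k\le2\omega/N$, and \emph{late} otherwise. Early slots precede late ones. If $k$ is late, bins of scale $u_k$ are never emptied.

If $B_0$ contains the whole ground set, make all slots open. Otherwise split $B_0$ into $pm$ parts of size $N$, and define the slots in order as follows.
\begin{enumerate}
\item Slot $k$ is open if $o(k)\in B_0$, or an earlier slot of $o(k)$ is open, or $k$ is late and $o(k)$ had no twin set at level $k$ on that arrival.
\item Otherwise, if $k$ is early, $D_k$ is the $k$th part of $B_0$ with the elements of $O$ removed.
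\item Otherwise $D_k$ is a level $k$ twin set of $o(k)$ on that arrival, with the elements of $O$ removed.
\end{enumerate}
Each $D_k$ lies in $B_0$, or from the end of slot $k$ onward it lies in a bin of level at most $k$ that is never emptied. So every $D_k$ is stored at the end.

If $k$ is masked then $o(k)\notin B_0$, so $B_0$ is already complete at slot $k$. If $k$ is also late, it follows that $P_{k-1}\subseteq Q_k$ when the twin set is found. Twin sets avoid $Q_k$, so the decoy sets are pairwise disjoint. Each has at least $N-m$ elements.

Fix a masked slot $k$, and $T,d$ as in the lemma. Write $b=b(|T|+1)$. If $k$ is early, then $P_k\subseteq B_0$. So in both cases $T+o(k)$ and $T+d$ consist of elements available when $S$ was updated at slot $k$. By (A3), both values lie in $[0,bu_k]$.

If $k$ is early, then $bu_k\le2b\omega/N$ and \eqref{eq:approx} follows. If $k$ is late, the two sets have the same color by the definition of a twin set. Since $b<N$, the cap $N^2$ is not reached, and the values differ by at most $u_k/N\le2\omega/N$. \qed

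\subsection{Proof of Lemma~\ref{lem:lower}}
We may assume $\rho_p<1$. Fix a disguise $F$ with $\val(F)<1$. Some target then has all its slots masked.

\paragraph{The stream.} Put $\nu_{p+1}=1$ and $\nu_t=\beta\nu_{t+1}^2$, so that $\nu_1=\beta^{2^p-1}\le n/m$. We choose sets of positions $I_k\subseteq[n]$ for $k\in[ph+h]$. The size of $I_k$ is $\nu_t$ if $k$ is a masked slot of pass $t$. It is $1$ if $k$ is open or $k>ph$. The sets $I_1,\dots,I_h$ are consecutive intervals, and we enlarge one masked interval so that they partition $[n]$. Each $I_{k+h}$ is a uniformly random subset of $I_k$ of the prescribed size, chosen independently. For masked $k$,
\begin{equation}\label{eq:sizes}
|I_{k+h}|^2/|I_k|\le1/\beta .
\end{equation}
Put distinct decoys from $D_k$ on $I_k\setminus I_{k+h}$, and put $o_j$ on $I_{ph+j}$. This is a random ordering of a fixed instance $f\in\F$ with $\opt(f)\ge1$. Below, slot $k=(t-1)h+j$ also denotes the period in which pass $t$ reads $I_j$.

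\paragraph{A blind run.} Fix the random bits of the algorithm. In the \emph{blind run}, queries during slot $k$ are answered as if each position $i$ held a member of $D_{k'}$, where $k'\le k$ is the largest index with $i\in I_{k'}$. By (D2) these answers are well defined. Up to the end of slot $k$, the blind run depends only on $I_1,\dots,I_k$. Given these sets, $I_{k+h}$ is still uniform in $I_k$.

Call a masked slot $k$ \emph{bad} if, in the blind run, either
\begin{itemize}
\item[(i)] during slot $k$ a position of $I_{k+h}$ arrives while a different one is held, or
\item[(ii)] a position of $I_{k+h}$ is held at the end of slot $k$.
\end{itemize}
For (i) there are at most $s|I_k|$ relevant pairs of distinct positions in $I_k$. Each lies in $I_{k+h}$ with probability at most $(|I_{k+h}|/|I_k|)^2$. Event (ii) has probability at most $s|I_{k+h}|/|I_k|$. By \eqref{eq:sizes}, the probability that some slot is bad is at most $2pms/\beta$.

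\paragraph{The real run.} Suppose that no slot is bad. We show by induction that the real and blind runs agree, and that only elements of $P_k$ are held at the end of slot $k$.

During slot $k$ the blind run assigns every element of $P_k$ its true role. The only other elements that can be available are those on $I_{k+h}$, when $k$ is masked. None of them is held at the start of the slot, so by (i) a query contains at most one of them, say $x$. This $x$ is $o(k)$ or a decoy of a later slot of $o(k)$. For $T\subseteq P_k$ and $d\in D_k\setminus T$, condition (D3) at that later slot and at slot $k$ gives
\[
F(T+x)=F(T+o(k))=F(T+d).
\]
So the real answer is the blind answer. By (ii), no such $x$ is held at the end of the slot.

Thus, unless a slot is bad, the output lies in $P_{ph}$ and has value at most $\val(F)\le\val(F)\opt(f)$. Hence $\alpha\le\val(F)+2pms/\beta$. Now take the infimum over $F$. \qed

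\subsection{Proof of Theorem~\ref{thm:main}}
Part (b) is Lemma~\ref{lem:lower}, and the memory bound in (a) is Lemma~\ref{lem:mem}. Suppose that for infinitely many $N$ there are $f\in\F$ and an order on which ProtoTwin returns less than $(\rho-\epsilon)\opt(f)$.

Fix an integer $w\ge m$. Take such an $N$, large in terms of $w,m,p$ and $b$, with its instance $f$ and the sets of Lemma~\ref{lem:cert}. Let $g=f/\opt(f)$. Then $g\in\F$, $g(O)=1$ and $g(T)\le b(|T|)$. The output is at least as good as every feasible subset of the final memory, so $\opt(g,P_{ph})\le\rho-\epsilon$.

Color each set $T$ of at most $w$ decoys by the list $(\lfloor w\,g(A\cup T)\rfloor)_{A\subseteq O}$, and give larger sets one extra color. The number of colors is bounded independently of $N$. So for large $N$, Ramsey's theorem shrinks each decoy set to $w$ elements in such a way that the color depends only on the decoy counts.

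Let $g_w\in\F$ be the restriction of $g$ to $O$ and the remaining decoys. Rename these decoys as the first $w$ members of fixed countable sets. On sets of size at most $w$, the function $g_w$ satisfies (D2) up to an error $1/w$. By \eqref{eq:approx} it also satisfies (D3) on such sets up to $1/w$, provided $N\ge2wb(w)$.

Let $w\to\infty$. Pass to a subsequence on which $h$ and the pattern of open slots are constant. There are countably many finite sets $T$, and $0\le g_w(T)\le b(|T|)$. A diagonal argument gives a further subsequence on which every $g_w(T)$ converges, to $F(T)$ say. By (A1) and (A2), all finite restrictions of $F$ lie in $\F$. Also $F(O)=1$, and (D2) and (D3) hold exactly. So $F$ is a disguise with $\val(F)\le\rho-\epsilon$, contradicting the definition of $\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\paragraph{The class.} Give each element a rank $\pi(x)\in[2p+1]$. A singleton has value $1$ if its rank is odd and $2$ if it is even. A pair with ranks $2p$ and $2p+1$ is \emph{winning} and has value $10$. Any other pair $\{x,y\}$ has value $1+\min\{\pi(x),\pi(y)\}/(2p+1)$. Larger sets have value $0$. The nonnegative multiples of these functions form an admissible class, since on each ground set they form finitely many closed rays.

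Take targets $o_1,o_2$ of ranks $2p+1$ and $2p$. Mask each slot $k<2p$ with decoys of rank $k$, and leave slot $2p$ open. For $k<2p$ the rank of $o(k)$ exceeds $k$ and has the same parity, while all ranks in $P_k$ are at most $k$. So (D3) holds, and dividing by $10$ gives $\rho_p\le1/5$.

\paragraph{The algorithm.} The first singleton value leaves two possibilities for the multiple, and we run one copy for each. A query then reveals the parity of an element, or the smaller rank in a pair. If no winning pair exists, any singleton has ratio $1/2$. The algorithm keeps any winning pair that appears among the available elements, and in that case we say it \emph{wins}.

It holds a \emph{leader}, initially the first element. An arrival of opposite parity and higher rank replaces the leader. This can be tested from the parity of the smaller rank. A \emph{$t$-candidate} is an element of odd rank at least $2t-1$. Candidates are recognized by parity if $t=1$, and otherwise by a query with the leader, provided its rank is at least $2t-2$. Let $s=\lceil n^{1/(2^p-1)}\rceil$.

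In pass $t<p$, for each power of two $g\le4n$, cut the $t$-candidates into consecutive windows of length $g$. In each window independently, choose a uniform set of $\min\{g,64s\}$ places and hold those candidates until the end of the next window. If a held and an arriving candidate both have rank at least $2t+1$, make one of them the leader, unless the leader already has such a rank. In pass $p$, hold the first $s$ $p$-candidates. The memory is $O(s\log n)$.

\paragraph{Analysis.} Let $x^*,y^*$ have ranks $2p+1,2p$, and consider a run that does not win. The leader's rank never decreases. It is odd just after each arrival of $x^*$ and even just after each arrival of $y^*$. So it strictly increases along these $2p$ alternating arrivals.

If $y^*$ precedes $x^*$, the leader has rank $2p$ after the last arrival of $y^*$. It is then displaced by an element of rank $2p+1$, or it meets $x^*$, and either event is a win. So assume that $x^*$ comes first. After the $i$th of the $2p$ arrivals the rank is at least $i$. In particular, candidates are recognized correctly in every pass.

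Let $c_t$ count the $t$-candidates up to and including $x^*$. If $c_p\le s$, then $x^*$ is held when $y^*$ last arrives, which is a win. So $c_p>s$. There is then a $t<p$ with $c_t\le s\,c_{t+1}^2$, since otherwise $c_1>s^{2^p-1}\ge n$. Take the power of two $g$ with $4c_t/c_{t+1}\le g<8c_t/c_{t+1}$.

Measured in $t$-candidates, the gaps between consecutive $(t+1)$-candidates up to $x^*$ sum to at most $c_t$. There are $c_{t+1}-1\ge c_{t+1}/2$ gaps, so at least $c_{t+1}/4$ of them have length at most $g$. Suppose the first element of such a gap is chosen in pass $t$. Then the leader has rank at least $2t+1$ after arrival number $2t-1$. It would have rank at least $2p+2$ at the end, which is impossible.

So a run fails to win only if none of these elements is chosen. This cannot happen if $g\le64s$. Otherwise its probability is at most
\[
\exp\Big(-\frac{64s}{g}\cdot\frac{c_{t+1}}4\Big)\le\exp\Big(-\frac{2s\,c_{t+1}^2}{c_t}\Big)\le e^{-2}<\frac12 .
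\]
The ratio is therefore at least $1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}
\paragraph{Upper bound in (a).} Let $k=\lfloor m/2\rfloor\ge m/3$. Take a set $U$ of $k$ masked targets followed by a set $V$ of $k$ open ones. Define $H$ on the integers by $H(0)=0$ and $H(t)-H(t-1)=\sigma_t:=\gamma^{\max\{t,0\}}$. Put
\[
g_\gamma(T)=|T\cap U|+H(|T\cap V|-|T\cap U|).
\]
Fix $L$ and let $t=|L\cap V|-|L\cap U|$. Adding one element to $L$ gains $1-\sigma_t$ for an element of $U$, gains $\sigma_{t+1}\ge\gamma\sigma_t$ for an element of $V$, and gains $0$ for a decoy. All these gains lie in $[0,1]$.

Since $H$ is concave, adding $a$ elements of $U$ and $c$ elements of $V$ gains at most $a+\sigma_t(c-a)=a(1-\sigma_t)+c\sigma_t$. So all finite restrictions lie in $\W_\gamma$. The function vanishes on sets that avoid $V$, which gives (D3). It is at most $\gamma/(1-\gamma)$ on sets that avoid $U$, and $g_\gamma(U\cup V)=k$. Thus $\rho_1\le\gamma/((1-\gamma)k)$. Together with $\rho_1\le1$ this gives $\rho_1\le3\xi$.

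\paragraph{Lower bound in (a).} Let $F$ be a disguise of value $z$. By (D3) every target has singleton value at most $z$, so $z\ge\gamma/m$. This suffices for $\gamma\le1/2$.

For $\gamma>1/2$ put $k=\min\{m,\lfloor1/(1-\gamma)\rfloor\}$, so that $\gamma^{-k}\le4$. Start with $S=\emptyset$ and visit the slots in order. At slot $j$, keep adding elements of $D_j$ whose gain exceeds $z/k$. The size of $S$ never reaches $k$, since that would give $F(S)>z$. By (D3), after slot $j$ either $o_j\in S$ or $F(o_j\mid S)\le z/k$.

Weak submodularity for pairs gives
\[
F(o\mid L+y)\le\gamma^{-1}\big(F(o\mid L)+(1-\gamma)F(y\mid L)\big).
\]
Iterate this over the later additions. For the final $S$ and every target $o\notin S$ we get $F(o\mid S)\le4(z/k+(1-\gamma)z)\le8z/k$. Hence
\[
1=F(O)\le F(S)+\frac m\gamma\cdot\frac{8z}k\le\frac{17mz}k .
\]
Since $k/m\ge\xi/2$, we obtain $z\ge\xi/34$.

\paragraph{Part (b).} In any disguise, form $S$ by taking one element from each $D_j$. Its singleton values are those of $O$, so $F(S)\ge\frac1R\sum_jF(\{o_j\})\ge\gamma/R$.

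For the upper bound let $m=2k$, $\gamma<\delta<1$ and $\eta=1/(R-1)$. Put $G(T)=g_\delta(T)+\eta|T|$. Its single element gains lie in $[\eta,1+\eta]$, so its restrictions lie in $\W_{\delta,R}$. Let
\[
\theta=\eta m+\frac{\delta}{1-\delta},\qquad \phi(y)=y+\Big(\frac\delta\gamma-1\Big)\max\{y-\theta,0\}.
\]
The function $\phi$ is convex with slopes in $[1,\delta/\gamma]$. So for $i\in S$, its average slope on $[G(L),G(L+i)]$ is between $\gamma/\delta$ and $1$ times its average slope on $[G(L),G(L\cup S)]$. Hence the restrictions of $\phi\circ G$ lie in $\W_{\gamma,R}$, and (D2) and (D3) are inherited.

After normalization the value of this disguise is at most $\theta/\phi(k+\eta m)$. As $k\to\infty$ this tends to $2\eta/(2\eta+\delta/\gamma)$. Letting $\delta\to1$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}
Let $\mathcal K$ be the polyhedral cone of pairs $(F,z)$ with the following properties. The array $F(A,c)$ is nonnegative, vanishes on the empty set and satisfies the inequalities defining $\F$. Moreover $z\ge F(A,c)$ whenever $A\subseteq V$ and $|A|+|c|\le m$.

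Put $\Delta_{j,c}(F)=F(\{o_j\},c)-F(\emptyset,c+e_j)$ for $c\in C_j$. Suppose $(F,z)\in\mathcal K$ and all $\Delta_{j,c}(F)$ vanish. Then either $F(O)=0$ or $F/F(O)$ is a disguise, and in both cases $z\ge\rho_1F(O)$. By Farkas' lemma there are multipliers such that
\[
z-\rho_1F(O)+\sum_{j,c}\lambda_{j,c}\Delta_{j,c}(F)\ge0\qquad\text{on all of }\mathcal K .
\]
Each defining inequality involves at most $q$ elements. It holds for $\bar f$ by averaging over the choices of distinct elements from the $D_j$. So $(\bar f,\opt(f,V\cup\bigcup_jD_j))\in\mathcal K$, which proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:swap}}
By (A3), $|\Phi_j|\le2q\Lambda b(q)v$. Each pool therefore makes at most $4mq\Lambda b(q)/\epsilon$ swaps. There are at most $m^2$ trees, each of depth at most $m$ and with $m$ pools per node. The memory bound follows.

Next, replace a uniformly random $d\in D_j$ by a new element $x$. A uniform $(c_j+1)$-subset of the resulting set contains $x$ with probability $(c_j+1)/q$. In that case its other elements form a uniform $c_j$-subset of $D_j$. Otherwise it is a uniform $(c_j+1)$-subset of $D_j$. So the mean change of $\Phi_j$ is
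\begin{equation}\label{eq:swap}
\sum_{c\in C_j}\lambda_{j,c}\big(\bar f(\{x\},c)-\bar f(\emptyset,c+e_j)\big).
\end{equation}
If the pool $D_j$ rejects $x$, then \eqref{eq:swap} is at most $\epsilon v/m$.

Let $O$ be optimal. Let $V$ consist of its stored elements, and let $o_1,\dots,o_h$ be the others in stream order. If $h=0$ the output is optimal. Otherwise use the tree for $(h,|V|)$.

Suppose that the node $(D_1,\dots,D_{j-1})$ exists before $o_j$ arrives, as the root does for $j=1$. All its $m$ pools reject $o_j$, so they are full. They are disjoint and $|V|<m$, so one of them avoids $O$. Let $D_j$ be its content at that moment. Its elements arrived after the node was created, so it is disjoint from $D_1,\dots,D_{j-1}$. If $j<h$, the child $(D_1,\dots,D_j)$ already exists, and the induction continues.

Lemma~\ref{lem:dual} and \eqref{eq:swap} now show that the output has value at least $\rho_1f(O)-h\epsilon v/m\ge(\rho_1-\epsilon)\opt(f)$. \qed

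\end{document}
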